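\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\NN}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\LL}{\mathcal L}
\newcommand{\h}{\mathrm h}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Exact Minimax Risk of Sparse-group and Structured Sparse Quantile Regression in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grouping of the covariates restricts the possible supports of a regression vector, but error bounds with unspecified constants often cannot show how much this helps. We determine the minimax squared error, in probability and up to a factor $1+o(1)$, for an arbitrary known family of $e^H$ supports of size at most $k=o(H)$. Consider $\tau$th quantile regression with sub-Gaussian covariates and heteroscedastic errors whose conditional density at the quantile is bounded, Lipschitz and at least $f_0$. If $H=o(n)$, the minimax prediction error over this class is $2\tau(1-\tau)H/(nf_0^2)$. No error moments are needed. For $r$ active variables in $s$ of $J$ disjoint groups of size $d$, one may replace $H$ by $s\log(J/s)+r\log(sd/r)$, and for isotropic covariates the bound is attained in polynomial time. We also treat $H/n\to c\in(0,\infty)$, for standard Gaussian covariates and independent errors with a known bounded density and a finite logarithmic moment. The minimax error is then the variance of the Gaussian perturbation that raises the entropy of the error by $c$. For normal errors it equals $\sigma^2(e^{2c}-1)$. The lower bounds embed a capacity-achieving code in the given family of supports.
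\end{abstract}

\section{Introduction}

Structured sparsity arises throughout genomics, imaging and signal processing. Genes act through pathways, large wavelet coefficients lie on trees, and the active sites of a network form clusters. In each case prior knowledge says that the support of the regression vector lies in a family $\F$ that is much smaller than the family of all sets of the same size. A basic question is how much accuracy this knowledge buys.

A leading example is the sparse-group model, in which $r$ relevant variables lie in $s$ of $J$ groups of size $d$ \cite{SFHT}. For least squares, its minimax rate is $\{s\log(eJ/s)+r\log(esd/r)\}/n$ \cite{CZZ,LZY,ZLLY}, and signal conditions for exact recovery are known up to constants \cite{LLZY}. These results leave the question open in a common situation. When $\log(J/s)=O\{\log(sd/r)\}$, the rate has the same order as the one obtained by ignoring the groups, so the whole benefit of grouping lies in the unspecified constants. For general families, upper bounds in terms of $\log|\F|$ are standard \cite{BCDH,HZM}, whereas lower bounds have been derived model by model; see, for example, \cite{BHT}.

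Exact risks are known for unstructured sparsity with Gaussian errors. The value $2\sigma^2k\log(p/k)/n$ goes back to \cite{DJHS} for the sequence model, and was established for Gaussian designs with $k\log p=o(n)$ in \cite{SC,GGWM}. When $k\log(p/k)$ exceeds $n$, the risk grows exponentially in their ratio, and \cite{Ver} gave upper and lower bounds with different constants in the exponent. Sharp all-or-nothing thresholds are known for particular priors on the coefficients \cite{RXZ,LBM}.

Quantile regression \cite{KB} is attractive when the errors are heavy-tailed or heteroscedastic. Its high-dimensional theory provides estimation rates and oracle properties \cite{BC,TWZ,CL,WH}. Lv and Wang \cite{LW} recently combined the convolution-smoothed check loss with $\ell_{2,0}$ and $\ell_0$ penalties. They proved selection consistency at the group and variable levels under minimum-signal, incoherence and initialization conditions, and raised overlapping groups as an open direction. Their work prompts the question of how accurately any method can estimate a sparse-group quantile model. To our knowledge, the exact minimax risk of quantile regression has not been determined even for unstructured sparsity.

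We answer this question for all families at once. Write $H=\log|\F|$, let $k$ be the largest size of a member of $\F$, and assume $k=o(H)$. Our contributions are as follows.

\begin{itemize}
\item For $H=o(n)$, Theorem~\ref{thm1} shows that the minimax prediction error is $2\tau(1-\tau)H/(nf_0^2)$. The class consists of sub-Gaussian designs and errors with a bounded, Lipschitz conditional density of at least $f_0$ at the quantile. The answer depends on $\F$ only through its cardinality. In particular, it covers groups with arbitrary overlaps.

\item For disjoint groups and isotropic covariates, Theorem~\ref{thm2} attains this risk in polynomial time. Corollary~\ref{cor1} gives the exact value of group information for groups of equal size.

\item For $H/n\to c\in(0,\infty)$, Theorem~\ref{thm3} gives the exact risk under a standard Gaussian design and independent errors with any known bounded density having a logarithmic moment. Student, Cauchy and skewed errors are included. To our knowledge the formula is new even for unstructured sparsity with normal errors, where it identifies the exponent in the blow-up found in \cite{Ver}.
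\end{itemize}

Several of our tools are borrowed. The least favorable prior is a sparse superposition code with power allocation and successive decoding \cite{JB}. We place it inside $\F$ by color coding \cite{AYZ} and let its amplitudes depend on the earlier choices. The step from decodability at one sample size to failure at a slightly smaller one is the area argument used in \cite{RXZ,NZ}. The upper bounds build on progressive mixtures \cite{YB} and second-order exponential weights \cite{Win}. The main new ingredients are the code for an arbitrary family (Lemma~\ref{code}) and a half-space inequality that turns a predictive guarantee into a sharp estimation guarantee (Lemma~\ref{half}).

\section{Methodology}

\subsection{Model Set-up and Notation}

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^p\times\mathbb R$, where
\begin{equation}\label{model}
y=x\T\beta^*+\epsilon .
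\end{equation}
Let $\F$ be a known family of subsets of $\{1,\ldots,p\}$, and put
\[
\Theta=\{\beta:\supp(\beta)\subseteq S\text{ for some }S\in\F\},\qquad
H=\log|\F|,\qquad k=\max_{S\in\F}|S|\ge1 .
\]
The dimension $p$ and the family $\F$ depend on $n$, and limits are taken as $n\to\infty$. Adding all subsets of its members to $\F$ changes $H$ by at most $k\log2$, which is negligible when $k=o(H)$.

Write $\|\cdot\|$ for the Euclidean norm, $\Sigma=\E xx\T$ and $\|u\|_\Sigma^2=u\T\Sigma u$. Fix $\tau\in(0,1)$, and let $\psi_\tau(t)=\tau-\mathbb I(t\le0)$ and $\rho_\tau(t)=t\psi_\tau(t)$. The symbol $Z$ denotes an independent standard normal variable, and $\h$ denotes differential entropy.

We call $\varrho_n$ the \emph{exact minimax risk} over a class of distributions if, for every $\zeta\in(0,1)$,
\begin{align}
\inf_{\hat\beta}\sup\ \PP\{\|\hat\beta-\beta^*\|_\Sigma^2>(1+\zeta)\varrho_n\}&\to0,\label{up}\\
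\inf_{\hat\beta}\sup\ \PP\{\|\hat\beta-\beta^*\|_\Sigma^2>(1-\zeta)\varrho_n\}&\to1.\label{low}
\end{align}
The suprema are over the class. Estimators may be randomized and need not take values in $\Theta$. This is the formulation of \cite{SC}, and it remains meaningful without error moments.

\subsection{Localized Exponential Weighting for Structured Sparsity}

For a given density level $f_0>0$, define
\[
v=\frac{\tau(1-\tau)}{f_0^2},\qquad \lambda=\frac{f_0}{\tau(1-\tau)},\qquad
\omega=\min\{(n/H)^{1/8},(H/k)^{1/4}\},
\]
and
\[
n_0=\lceil n/\omega\rceil,\qquad \delta=\omega\sqrt{H/n},\qquad \gamma=\delta/\omega^3 .
\]
The first $n_0$ observations reduce $\Theta$ to a finite set of nearby candidates. The remaining ones are used to weight these candidates. Let
\[
\LL_0(b)=\frac1{n_0}\sum_{i\le n_0}\rho_\tau(y_i-x_i\T b),\qquad
\hat\Sigma=\frac1{n_0}\sum_{i\le n_0}x_ix_i\T .
\]

\medskip
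\noindent\textbf{Algorithm 1} (general families).
\begin{enumerate}
\item Let $\tilde b$ minimize $\LL_0$ over $\Theta$.
\item For each $S\in\F$, take a smallest $\gamma$-net, in $\|\cdot\|_{\hat\Sigma}$, of the set $\{\theta:\supp(\theta)\subseteq S,\ \|\theta-\tilde b\|_{\hat\Sigma}\le2\delta\}$. Let $\NN$ be the union of these nets.
\item Let $\pi_{n_0+1}$ be uniform on $\NN$. For $i=n_0+1,\ldots,n$, compute $m_i=\sum_\theta\pi_i(\theta)\theta$ and
\begin{gather*}
U_i(\theta)=\lambda\psi_\tau(y_i-x_i\T m_i)\,x_i\T(\theta-m_i),\qquad
V_i(\theta)=\frac{\{x_i\T(\theta-m_i)\}^2}{2v},\\
\pi_{i+1}(\theta)\propto\pi_i(\theta)\exp\{U_i(\theta)-V_i(\theta)\}.
\end{gather*}
\item Output $\hat\beta=(n-n_0)^{-1}\sum_{i>n_0}m_i$.
\end{enumerate}

\subsection{Theoretical results of Algorithm 1}

Fix constants $\nu\ge2$ and $L\ge\max(f_0,1/v)$. We use the following conditions.
\begin{enumerate}
\item[(C1)] $\Sigma$ is nonsingular, and $\E\exp\{(x\T u)^2/(\nu^2\|u\|_\Sigma^2)\}\le2$ for all $u\ne0$.
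\item[(C2)] Almost surely, $\PP(\epsilon\le0\mid x)=\tau$, and $\epsilon$ has a conditional density with $f_0\le f(0\mid x)\le L$ and $|f(t\mid x)-f(0\mid x)|\le L|t|$ for all $t$.
\item[(C3)] $k/H\to0$.
\end{enumerate}
Condition (C1) places no bound on the eigenvalues of $\Sigma$. It allows an intercept, which can be added to every member of $\F$. Condition (C2) allows arbitrary dependence of the error law on $x$ and imposes no moments. Condition (C3) says that locating the support is harder than estimating the coefficients on it, and for unstructured sparsity it reduces to $k/p\to0$. It cannot be dropped: a single support has $H=0$ but risk of order $k/n$.

\begin{theorem}\label{thm1}
Assume (C3) and $H/n\to0$. Over all distributions \eqref{model} with $\beta^*\in\Theta$ that satisfy (C1) and (C2), the exact minimax risk is
\[
\varrho_n=\frac{2\tau(1-\tau)}{f_0^2}\cdot\frac{\log|\F|}{n}.
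\]
Algorithm 1 attains \eqref{up}. The lower bound \eqref{low} already holds for $x\sim N(0,I_p)$ and independent errors with the known density $f_0\exp\{-\lambda\rho_\tau(t)\}$.
\end{theorem}

\begin{remark}
Since $v/n$ is the classical variance of one quantile regression coefficient, the family $\F$ behaves like a model with $2\log|\F|$ parameters. For overlapping groups, take $\F$ to be the family of sets of at most $r$ variables that can be covered by $s$ groups. The overlap pattern then affects the risk only through the number of such sets. The theorem concerns the worst case over (C1). A particular, strongly collinear design may be easier.
\end{remark}

\subsection{A Polynomial-time Algorithm for Sparse-group Models}

Suppose that the covariates are partitioned into $J$ groups. Let $\F_{s,r}$ consist of the sets with at most $r$ elements that meet at most $s$ groups. When $\Sigma=I_p$, the term $V_i$ can be replaced by its conditional mean. The weights then factor over coordinates and can be summed by dynamic programming. Let $\U$ be the set of unit vectors in $\Theta$.

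\medskip
\noindent\textbf{Algorithm 2} (disjoint groups, $\Sigma=I_p$).
\begin{enumerate}
\item Set $b=0$ and $R=\max\{4\delta,n\LL_0(0)\}$. While $R\ge4\delta$, do the following. Find $u$ that minimizes $\LL_0$ over $b+2R\conv\U$ up to an additive error $R/n$. Replace $b$ by a nearest point to $u$ in $\Theta$, and halve $R$.
\item Put $a=\gamma/\sqrt k$, round $b$ coordinatewise to $\tilde b\in a\mathbb Z^p$, and let
$\NN=\{\theta\in\Theta\cap a\mathbb Z^p:\|\theta-\tilde b\|\le5\delta\}$.
\item Run Steps 3 and 4 of Algorithm 1 with $V_i(\theta)=\|\theta-m_i\|^2/(2v)$.
\end{enumerate}
Step 1 is a restart scheme of the kind used in \cite{ANW}.

\subsection{Theoretical results of Algorithm 2}

\begin{theorem}\label{thm2}
Let $\F=\F_{s,r}$ for disjoint groups of arbitrary sizes, and assume (C3) and $H/n\to0$. Over the subclass of Theorem~\ref{thm1} with $\Sigma=I_p$, the exact minimax risk is still $2vH/n$, and Algorithm 2 attains it. With probability tending to one, the algorithm uses a number of real arithmetic operations, including evaluations of elementary functions, that is polynomial in $n$, $p$ and $\log(2+\max_i|y_i|)$.
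\end{theorem}

\begin{corollary}\label{cor1}
Let the $J$ disjoint groups have size $d$, let $1\le s\le J$ and $s\le r\le sd$, and put $H_0=s\log(J/s)+r\log(sd/r)$. If $r=o(H_0)$ and $H_0=o(n)$, then the exact minimax risk for $\F_{s,r}$ in Theorems~\ref{thm1} and~\ref{thm2} is $2\tau(1-\tau)H_0/(nf_0^2)$.
\end{corollary}

\begin{remark}
If also $r\log(p/r)=o(n)$, then knowing the groups multiplies the minimax risk of $r$-sparse quantile regression by
\[
\{1+o(1)\}\,\frac{s\log(J/s)+r\log(sd/r)}{r\log(J/s)+r\log(sd/r)} .
\]
For example, the factor tends to $1/2$ when $J/s=sd/r\to\infty$ and $r/s\to\infty$. A comparison of rates cannot detect this gain.
\end{remark}

\subsection{Theoretical results for sample sizes of order $H$}

When $n$ is comparable to $H$, the estimation error does not vanish, and the whole error density matters. We assume the following.
\begin{enumerate}
\item[(C4)] $x\sim N(0,I_p)$, and $\epsilon$ is independent of $x$. It has a fixed, known, bounded density $g$, and $\E\log(1+|\epsilon|)<\infty$.
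\end{enumerate}
Define
\[
\Psi(w)=\h(\epsilon+\sqrt wZ)-\h(\epsilon),\qquad w\ge0 .
\]
By Lemma~\ref{ent}, $\Psi$ is a continuous increasing bijection of $[0,\infty)$.

\begin{theorem}\label{thm3}
Assume (C3), (C4) and $H/n\to c\in(0,\infty)$. The exact minimax risk over $\beta^*\in\Theta$ is $\Psi^{-1}(c)$. For $N(0,\sigma^2)$ errors it equals $\sigma^2(e^{2c}-1)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm3} allows $n$ to be any fixed fraction of $H$, and it does not restrict $\|\beta^*\|$. Equivalently, the sample size needed for squared error $w$ is asymptotic to $\log|\F|/\Psi(w)$. For the error density in Theorem~\ref{thm1}, we show below that $\Psi(w)\sim w/(2v)$ as $w\to0$. The two formulas therefore agree as $c\to0$.
\end{remark}

\section{Concluding Remarks}

Under (C3), and in the two settings studied here, the minimax risk of structured sparse regression is determined by the number of admissible supports. For disjoint groups, isotropic covariates and $H=o(n)$, it is attained in polynomial time.

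Several questions remain. Our results concern estimation, and we make no claim about support recovery. The estimators use $\F$ and $f_0$, or $g$, so adaptation with the exact constant is left open. Algorithm 1 and the estimator behind Theorem~\ref{thm3} are not efficient in general. For overlapping groups, the greedy method of \cite{JRD} is efficient for least squares but loses logarithmic factors. Finally, a different formula is needed when $k$ is comparable to $H$.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material: Proofs}

Call a density $q$ \emph{regular} if $\log q$ is Lipschitz. A regular density is positive and bounded, and convolving it with a probability law does not increase this Lipschitz constant. Let $g_w$ be the density of $\epsilon+\sqrt wZ$, and let $D_N$ denote $N$ observations. We use two standard bounds on mutual information. For any law $Q$ of the data and any conditional law $Q(\cdot\mid D)$ of a discrete parameter $S$ with prior $\pi$,
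\begin{equation}\label{var}
\E\log\frac{Q(S\mid D)}{\pi(S)}\ \le\ I(S;D)\ \le\ \E\,\mathrm{KL}(P_{D\mid S}\,\|\,Q).
\end{equation}

\section{The entropy function}

\begin{lemma}\label{ent}
Let $\epsilon$ have a bounded density $g$ and a finite logarithmic moment, and let $\eta>0$.
\begin{enumerate}
\item[(a)] For each $w\ge0$, some regular $q$ satisfies $\E\{-\log q(\epsilon+\sqrt wZ)\}\le\h(g_w)+\eta$.
\item[(b)] $\Psi$ is a continuous, strictly increasing bijection of $[0,\infty)$.
\item[(c)] There is an independent Laplace variable $\epsilon'$ such that $\epsilon+\epsilon'$ has a regular density whose entropy function $\tilde\Psi$ satisfies $\Psi-\eta\le\tilde\Psi\le\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the entropies are finite. Boundedness gives a lower bound, and the cross-entropy with a Cauchy density gives an upper bound.

(a) Since $g_w$ satisfies the same hypotheses as $g$, we may take $w=0$. Let $\kappa_t$ be the Cauchy density with scale $t$. The density $q_t=(1-a)\,g*\kappa_t+a\kappa_1$ is regular, and $a\kappa_1\le q_t\le\max(\sup g,1)$. As $t\to0$, $g*\kappa_t\to g$ almost everywhere. Dominated convergence gives
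\[
\lim_{t\to0}\E\{-\log q_t(\epsilon)\}\le\h(g)-\log(1-a).
\]
Take $a$ small.

(b) With $Z'$ another independent standard normal variable,
\[
\Psi(w+t)-\Psi(w)=I(Z';\epsilon+\sqrt wZ+\sqrt tZ').
\]
This is positive for $t>0$, because distinct translates of a law differ. By data processing it is at most $\Psi(t)$. Part (a) with $w=0$ shows that $\Psi(t)\to0$ as $t\to0$. Finally, $\h(g_w)\ge\h(\sqrt wZ)\to\infty$.

(c) Take $q$ from (a) with $w=0$ and $\eta/2$. If $\epsilon'$ has a small enough scale, then
\[
\h(\epsilon+\epsilon')\le\E\{-\log q(\epsilon+\epsilon')\}\le\h(g)+\eta .
\]
Also $\h(\epsilon+\epsilon'+\sqrt wZ)\ge\h(g_w)$, so $\tilde\Psi\ge\Psi-\eta$. Data processing gives $\tilde\Psi\le\Psi$.
\end{proof}

\section{A capacity-achieving code in an arbitrary family}

\begin{lemma}\label{code}
Assume (C4) with $g$ regular, and let $\Lambda$ be the Lipschitz constant of $\log g$. Let $0<B\le B_0$ and $N\Psi(B)\le H-2k$. There is a finitely supported prior on $\{\beta\in\Theta:\|\beta\|^2=B\}$ such that
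\[
I(\beta;D_N)\ge N\Psi(B)-k\log2-C\sqrt{kNB},
\]
where $C$ depends only on $\Lambda$ and $B_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: coloring.} For some $l\le k$, at least $e^H/(k+1)\ge e^{H-k}$ members of $\F$ have size $l$. This number exceeds one, so $l\ge1$. Color the coordinates independently and uniformly with $l$ colors. A given $l$-set receives all colors with probability $l!/l^l\ge e^{-l}$. Hence some coloring admits a subfamily $\F'$, with $\log|\F'|\ge H-2k$, whose members have exactly one element of each color. Write them as sequences $S=(j_1,\ldots,j_l)$, where $j_t$ has color $t$.

\emph{Step 2: the prior.} Let $S$ be uniform on $\F'$. For a prefix $P$, let $M(P)$ count the members that begin with $P$. The next element is $j$ with probability $\pi(j\mid P)=M(Pj)/M(P)$. Define $w(P)$ and $b(Pj)$ by
\[
\Psi\{w(P)\}=\Psi(B)\,\frac{\log M(P)}{\log|\F'|},\qquad b(Pj)=\sqrt{w(P)-w(Pj)} .
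\]
Then $w(\varnothing)=B$ and $w(S)=0$. Let $\beta$ have the entry $b(j_1,\ldots,j_t)$ at coordinate $j_t$, for $t\le l$, and zeros elsewhere. By telescoping, $\|\beta\|^2=B$. More generally, the entries that follow a prefix $P$ of $S$ have squared norm exactly $w(P)$. The data depend on $S$ only through $\beta$, so $I(\beta;D_N)=I(S;D_N)$.

\emph{Step 3: the decoder.} Define residuals by $e_i(\varnothing)=y_i$ and $e_i(Pj)=e_i(P)-x_{ij}b(Pj)$. Put
\[
G(Pj)=\prod_{i\le N}\frac{g_{w(Pj)}\{e_i(Pj)\}}{g_{w(P)}\{e_i(P)\}},\qquad
Q(j\mid P,D_N)=\frac{\pi(j\mid P)G(Pj)}{\sum_{j'}\pi(j'\mid P)G(Pj')} .
\]
The product of these conditional probabilities is a law on $\F'$, to which we apply \eqref{var}.

Fix $S$ and $t$, and let $P=(j_1,\ldots,j_{t-1})$ and $j=j_t$. Condition on the errors and on the design columns indexed by $S$. A competitor $j'\ne j$ has color $t$, so it does not belong to $S$, and its column is still standard Gaussian. The convolution of $g_{w(Pj')}$ with $N\{0,b(Pj')^2\}$ is $g_{w(P)}$. Thus $G(Pj')$ has conditional mean one, and Jensen's inequality gives
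\begin{equation}\label{step}
\E\Big[\log\frac{Q(j\mid P,D_N)}{\pi(j\mid P)}\,\Big|\,S\Big]\ge
\E\big[\log G(Pj)-\log\{1+\pi(j\mid P)G(Pj)\}\mid S\big].
\end{equation}
Given $S$, the residuals $e_i(P)$ and $e_i(Pj)$ have densities $g_{w(P)}$ and $g_{w(Pj)}$. Therefore
\[
\mu_t:=\E\{\log G(Pj)\mid S\}=N[\Psi\{w(P)\}-\Psi\{w(Pj)\}]\le-\log\pi(j\mid P),
\]
where we used $N\Psi(B)\le\log|\F'|$. The right side of \eqref{step} is consequently at least
\[
\mu_t-\log2-\E\{|\log G(Pj)-\mu_t|\mid S\}.
\]

Write $b_t=b(Pj)$. By regularity,
\[
\sup|\log g_{w(P)}-\log g_{w(Pj)}|\le\log\E e^{\Lambda b_t|Z|}\le Cb_t .
\]
So the $i$th summand of $\log G(Pj)$ is at most $Cb_t(1+|x_{ij}|)$ in absolute value. The summands are independent given $S$, and the last expectation is at most $Cb_t\sqrt N$. Now sum over $t$, using $\sum_t\mu_t=N\Psi(B)$ and $\sum_tb_t\le\sqrt{kB}$.
\end{proof}

\section{Lower bounds}

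In both proofs the estimator $\hat\beta$ uses the first $n$ of $N>n$ observations. Its auxiliary randomness, if any, is counted as part of those data. We show that an accurate $\hat\beta$ would make the other $N-n$ observations less informative than Lemma~\ref{code} allows.

\subsection*{The lower bound in Theorems~\ref{thm1} and~\ref{thm2}}

Take $x\sim N(0,I_p)$ and $g(t)=f_0\exp\{-\lambda\rho_\tau(t)\}$. This is a regular density with $\tau$th quantile zero, maximum $g(0)=f_0$ and Lipschitz constant at most $1/v$. Hence (C1), (C2) and (C4) hold. Let $P_\beta$ be the law of one observation. Since $g\le f_0$,
\[
\mathrm{KL}\{g(\cdot-a)\,\|\,g\}=\lambda\E\{\rho_\tau(\epsilon+a)-\rho_\tau(\epsilon)\}\le\frac{\lambda f_0a^2}{2}=\frac{a^2}{2v}.
\]
It follows that
\begin{equation}\label{kl}
\mathrm{KL}(P_\beta\|P_m)\le\frac{\|\beta-m\|^2}{2v},\qquad \Psi(w)\le\frac w{2v}.
\end{equation}

For a matching lower bound on $\Psi$, let $\phi=\mathbb I(\epsilon+\sqrt wZ>0)$. The Gaussian maximum entropy inequality, applied to the residual of $Z$ on $\phi$, gives
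\[
\Psi(w)\ge I(Z;\phi)\ge\tfrac12\operatorname{Corr}(Z,\phi)^2 .
\]
Gaussian integration by parts gives $\operatorname{Cov}(Z,\phi)=\sqrt w\,g_w(0)$. As $w\to0$, we have $g_w(0)\to f_0$ and $\operatorname{Var}\phi\to\tau(1-\tau)$. Thus $\Psi(w)\sim w/(2v)$.

Put $\varrho_n=2vH/n$, $B=(1-\zeta/2)\varrho_n$ and $N=\lceil(1+\zeta/4)n\rceil$. By \eqref{kl} and (C3), $N\Psi(B)\le H-2k$ for large $n$. Since $NB=O(H)$ and $B\to0$, the prior of Lemma~\ref{code} satisfies
\[
I(\beta;D_N)\ge\frac{NB}{2v}-o(H).
\]

Let $A=\{\|\hat\beta-\beta\|^2\le(1-\zeta)\varrho_n\}$. In \eqref{var}, let $Q$ draw the first $n$ observations from $P_0$, and the rest from the equal mixture of $P_0^{\otimes(N-n)}$ and $P_{\hat\beta}^{\otimes(N-n)}$. By \eqref{kl},
\begin{align*}
I(\beta;D_N)&\le\frac{nB}{2v}+\log2+\frac{N-n}{2v}\,\E\min\{B,\|\hat\beta-\beta\|^2\}\\
&\le\frac{NB}{2v}+\log2-\frac{\zeta^2}{8}H\,\PP(A).
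\end{align*}
As $H\to\infty$, comparing the two bounds gives $\PP(A)\to0$, uniformly over estimators. This proves \eqref{low}. \qed

\subsection*{The lower bound in Theorem~\ref{thm3}}

Let $w_*=\Psi^{-1}(c)$ and $w_0=(1-\zeta)w_*$. Choose $B\in(w_0,w_*)$ and $a>0$ with $(1+a)\Psi(B)<c$, and put $N=\lceil(1+a)n\rceil$. Fix $\eta$ with $0<\eta<\Psi(B)-\Psi(w_0)$. Apply Lemma~\ref{code} to the error $\epsilon+\epsilon'$ of Lemma~\ref{ent}(c). Adding independent noise cannot increase information, so under the resulting prior the original data satisfy
\[
I(\beta;D_N)\ge N\{\Psi(B)-\eta\}-o(n).
\]

By Lemma~\ref{ent}(a), continuity and compactness, there are regular densities $q_1,\ldots,q_K$ such that
\[
\min_j\E\{-\log q_j(\epsilon+\sqrt wZ)\}\le\h(g_w)+\eta\qquad\text{for all }w\in[0,w_0].
\]
Define $Q$ as follows. The covariates keep their true law. The first $n$ responses are drawn independently from $g_B$. The remaining ones are drawn from an equal mixture of $K+1$ product laws. In one component $y_i$ has density $g_B$, and in the others $y_i-x_i\T\hat\beta$ has density $q_j$.

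Since $\|\beta\|^2=B$, the divergence from the $g_B$ law is $\Psi(B)$ per observation. On $A=\{\|\hat\beta-\beta\|^2\le w_0\}$, one of the other components has divergence at most $\Psi(w_0)+\eta$ per observation. Hence \eqref{var} gives
\[
I(\beta;D_N)\le N\Psi(B)+\log(K+1)-(N-n)\,\PP(A)\{\Psi(B)-\Psi(w_0)-\eta\}.
\]
The probability $\PP(A)$ is an average of the probabilities $\PP_\beta(A)$. Therefore
\[
\limsup_n\ \sup_{\hat\beta}\ \inf_{\beta\in\Theta}\PP_\beta(A)\le\frac{(1+a)\eta}{a\{\Psi(B)-\Psi(w_0)-\eta\}} .
\]
Letting $\eta\to0$ proves \eqref{low}. \qed

\section{The upper bound in Theorem~\ref{thm1}}

Constants and remainder terms in this section and the next are uniform over the class. Our choices give $\omega\to\infty$, $\delta\to0$ and $H=o(n_0)$, and also
\begin{equation}\label{small}
n\delta^3+n\delta\gamma+\sqrt n\,\delta+k\log\omega=o(H).
\end{equation}
Indeed, the four terms are at most $H(H/n)^{1/8}$, $H/\omega$, $H^{3/4}$ and $(k/4)\log(H/k)$.

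\emph{Step 1: localization.} Let $\U_2$ be the set of vectors $u$ with $\|u\|_\Sigma=1$ that are supported on a union of two members of $\F$. By (C1) and (C2), if $\|\Delta\|_\Sigma=\delta$ then
\[
\E\{\rho_\tau(\epsilon-x\T\Delta)-\rho_\tau(\epsilon)\}\ge f_0\delta^2/2-C\delta^3 .
\]
The check loss is $1$-Lipschitz. By symmetrization and contraction \cite[Theorem 4.12]{LT}, the expected supremum over $\Delta\in16\delta\conv\U_2$ of the absolute centered value of $\LL_0(\beta^*+\Delta)-\LL_0(\beta^*)$ is at most
\[
C\delta\,\E\sup_{u\in\U_2}\frac1{n_0}\sum_{i\le n_0}\varsigma_ix_i\T u
\le C\delta\sqrt{\frac{H+k}{n_0}}\le\frac{C\delta^2}{\sqrt\omega}.
\]
Here the $\varsigma_i$ are independent random signs. The first inequality uses a $1/2$-net of each sphere, with at most $e^{2H}5^{2k}$ points in total, and the sub-Gaussian maximal inequality. Markov's inequality and convexity of $\LL_0$ now show that, with probability tending to one,
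\begin{equation}\label{grow}
\begin{gathered}
\LL_0(\beta^*+\Delta)-\LL_0(\beta^*)\ge f_0\delta\|\Delta\|_\Sigma/4\\
\text{whenever }\|\Delta\|_\Sigma\ge\delta\text{ and }\Delta\in16\|\Delta\|_\Sigma\conv\U_2 .
\end{gathered}
\end{equation}
In particular, $\|\tilde b-\beta^*\|_\Sigma<\delta$.

Bernstein's inequality and a net argument show that $1/2\le\|u\|_{\hat\Sigma}\le2$ on all of $\U_2$, except with probability at most $2e^{2H}9^{2k}e^{-n_0/C}\to0$. On these events, the volume bound for nets and \eqref{small} give
\begin{equation}\label{net}
\begin{gathered}
\log|\NN|\le H+o(H),\qquad \max_{\theta\in\NN}\|\theta-\beta^*\|_\Sigma\le10\delta,\\
\|\theta^\circ-\beta^*\|_\Sigma\le2\gamma\ \text{ for some }\theta^\circ\in\NN .
\end{gathered}
\end{equation}

\emph{Step 2: the normalizing constants.} Condition on the first $n_0$ observations, and assume \eqref{net}. From now on we use only \eqref{net} and the following properties of $V_i$, where $\E_i$ denotes expectation given the past. It is nonnegative, its fixed moments $(\E_iV_i^t)^{1/t}$ are $O(\delta^2)$, and $\E_iV_i(\theta)=\|\theta-m_i\|_\Sigma^2/(2v)$.

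Put $\Delta_i=\beta^*-m_i$, so that $\|\Delta_i\|_\Sigma\le10\delta$. With $t=x_i\T\Delta_i$, Condition (C2) gives
\begin{align}
\E\{\psi_\tau(\epsilon_i+t)\mid x_i\}&=f(0\mid x_i)\,t+O(t^2),\label{score}\\
\E\{\psi_\tau(\epsilon_i+t)^2\mid x_i\}&=\tau(1-\tau)+O(|t|+t^2).\notag
\end{align}
Since $\lambda^2\tau(1-\tau)=1/v$, it follows that $\E_i\{U_i(\theta)^2/2-V_i(\theta)\}=O(\delta^3)$ for all $\theta\in\NN$.

Let $W_i=\sum_\theta\pi_i(\theta)e^{U_i(\theta)-V_i(\theta)}$. The definition of $m_i$ makes $\sum_\theta\pi_i(\theta)U_i(\theta)$ identically zero. Expand the exponential to second order. The remainder is at most $|U_i-V_i|^3e^{|U_i|}$, which has conditional mean $O(\delta^3)$ by (C1). Hence $\E_iW_i\le1+C\delta^3$. Markov's inequality for $\prod_iW_i$ shows that $\sum_i\log W_i\le Cn\delta^3+\sqrt H$ with probability tending to one. Since $\pi_{n+1}(\theta^\circ)\le1$, on this event
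\begin{equation}\label{regret}
\sum_{i>n_0}\{U_i(\theta^\circ)-V_i(\theta^\circ)\}\le\log|\NN|+\sum_{i>n_0}\log W_i\le H+o(H).
\end{equation}

\emph{Step 3: the drift.} We have $\theta^\circ-m_i=\Delta_i+(\theta^\circ-\beta^*)$ and $\lambda f_0=1/v$. By \eqref{score} and $f_0\le f(0\mid x)\le L$,
\[
\E_iU_i(\theta^\circ)\ge\frac{\|\Delta_i\|_\Sigma^2}{v}-C(\delta\gamma+\delta^3),\qquad
\E_iV_i(\theta^\circ)\le\frac{\|\Delta_i\|_\Sigma^2}{2v}+C\delta\gamma .
\]
The martingale part of the left side of \eqref{regret} has variance at most $Cn\delta^2=o(H^2)$. Together with \eqref{small}, this yields
\[
\sum_{i>n_0}\|\Delta_i\|_\Sigma^2\le2vH\{1+o(1)\}
\]
with probability tending to one. Convexity of the squared norm and $n_0=o(n)$ prove \eqref{up}. \qed

\section{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor1}}

\emph{Accuracy.} The lower bound has already been proved. The new choice of $V_i$ has the properties used in Steps 2 and 3 above, so it suffices to verify \eqref{net}. Work on the event \eqref{grow}, with $n$ so large that $f_0\delta/16>1/n$.

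Applying \eqref{grow} to $\Delta=-\beta^*$, and using $\LL_0\ge0$, gives $\|\beta^*\|\le\max\{\delta,n\LL_0(0)\}$. Thus $\|b-\beta^*\|\le R$ holds initially. Suppose that it holds at the start of an iteration. Split $\beta^*-b$ into two vectors in $\Theta$ with disjoint supports. This shows that $\beta^*\in b+2R\conv\U$. Therefore
\[
\LL_0(u)\le\LL_0(\beta^*)+R/n,\qquad u-\beta^*\in4R\conv\U .
\]
If $\|u-\beta^*\|>R/4\ge\delta$, then \eqref{grow} applies and gives $\LL_0(u)-\LL_0(\beta^*)\ge f_0\delta R/16>R/n$, a contradiction. So $\|u-\beta^*\|\le R/4$, and a nearest point to $u$ in $\Theta$ is within $R/2$ of $\beta^*$. By induction, the loop ends with $\|b-\beta^*\|<4\delta$.

Rounding to $a\mathbb Z^p$ keeps a vector in $\Theta$ and moves it by at most $\gamma/2$. Hence $\NN$ contains the rounding of $\beta^*$ and lies within $10\delta$ of $\beta^*$. For each $S\in\F$, the points of $\NN$ supported on $S$ correspond to integer points in a ball of radius $5\omega^3\sqrt k$ and dimension at most $k$. By a volume comparison there are at most $(C\omega^3)^k$ of them. This proves \eqref{net}.

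\emph{Computation.} Projection onto $\Theta$ and linear maximization over $\conv\U$ both reduce to maximizing $\sum_{j\in S}z_j^2$ over $S\in\F_{s,r}$. This is done by sorting within groups and running a dynamic program over the numbers of groups and variables used. A similar recursion counts $\F_{s,r}$.

To find $u$, convolve $\rho_\tau$ with the uniform kernel on $[-R/n,R/n]$. The loss increases by between $0$ and $R/(4n)$, and its gradient has Lipschitz constant at most $n\max_i\|x_i\|^2/(2R)$. For a convex function with $K$-Lipschitz gradient on a convex set of diameter $D$, $t$ Frank--Wolfe steps have error at most $2KD^2/(t+2)$ \cite{Jag}. Here $D\le4R$, so $\lceil32n^2\max_i\|x_i\|^2\rceil$ steps suffice. By Markov's inequality, $\max_i\|x_i\|^2\le n^2p$ with probability tending to one. The loop has $O[\log\{n(2+\max_i|y_i|)\}]$ iterations.

Each $\pi_i(\theta)$ is proportional to a product of functions of the single coordinates $\theta_j$, restricted to $\NN$. Scan the coordinates group by group, and record four quantities:
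\begin{itemize}
\item the number of nonzero entries so far;
\item the number of groups met so far;
\item whether the current group has been met;
\item the partial sum of the integers $(\theta_j-\tilde b_j)^2/a^2$, which is at most $25k\omega^6$.
\end{itemize}
There are polynomially many states, and each coordinate has at most $1+10\omega^3\sqrt k$ possible values. The forward--backward recursion therefore computes all marginals of $\pi_i$, and hence $m_i$, in polynomial time. \qed

\medskip
\emph{Proof of Corollary~\ref{cor1}.} Choosing the groups and then the variables gives $|\F_{s,r}|\le(eJ/s)^s(esd/r)^r$. Conversely, fix integers $r_1,\ldots,r_s\in\{\lfloor r/s\rfloor,\lceil r/s\rceil\}$ with sum $r$. Then $1\le r_j\le\min(d,2r/s)$, and
\[
|\F_{s,r}|\ge\binom Js\prod_{j\le s}\binom d{r_j}\ge\Big(\frac Js\Big)^s\Big(\frac{sd}{2r}\Big)^r .
\]
Thus $H=H_0+O(r)$ and $k=r$, and Theorems~\ref{thm1} and~\ref{thm2} apply. \qed

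\section{The upper bound in Theorem~\ref{thm3}}

The next lemma shows that a mixture predicts poorly if almost all of its mass lies in a half-space far from the true coefficient.

\begin{lemma}\label{half}
Assume (C4), and let $\eta>0$ and $0<\sqrt{w_1}\le2R$. Let $q$ be regular with $\E\{-\log q(\epsilon)\}\le\h(g)+\eta$. There are an integer $b$ and a constant $\vartheta>0$, not depending on $p$, with the following property. Let $\pi$ be a finitely supported law on $\{\Delta\in\mathbb R^p:\|\Delta\|\le2R\}$, and suppose that $\pi\{u\T\Delta<\sqrt{w_1}\}\le\vartheta$ for some unit vector $u$. Then
\[
W=\int\prod_{i\le b}\frac{q(\epsilon_i-x_i\T\Delta)}{q(\epsilon_i)}\,\pi(d\Delta)
\quad\text{satisfies}\quad \E(-\log W)\ge b\{\Psi(w_1)-3\eta\}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of $\log q$. Put $z_i=x_i\T u$, and write $\Delta=a_\Delta u+\Delta_\perp$ with $\Delta_\perp\perp u$. Let $q_\Delta$ be the convolution of $q$ with $N(0,\|\Delta_\perp\|^2)$. By Jensen's inequality, $\E\log W\le\E\log\bar W$, where
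\[
\bar W=\E(W\mid z,\epsilon)=\int\prod_{i\le b}\frac{q_\Delta(\epsilon_i-a_\Delta z_i)}{q(\epsilon_i)}\,\pi(d\Delta).
\]
By regularity, the region $a_\Delta<\sqrt{w_1}$ contributes at most $\vartheta M'$, where
\[
M'=\big(\E e^{2R\Lambda|Z|}\big)^b\exp\Big(2R\Lambda\sum_i|z_i|\Big).
\]

Partition $[\sqrt{w_1},2R]$ into $K$ intervals of length at most $\eta/\Lambda$, and choose a point $a_j$ in each. Let $Q_j(t)$ be the integral of $\prod_iq_\Delta(t_i)$ against $\pi$ over those $\Delta$ with $a_\Delta$ in the $j$th interval. This is a subprobability density on $\mathbb R^b$. The vector $\epsilon-a_jz$ has the positive density $p_j=g_{a_j^2}^{\otimes b}$. Define
\[
\Xi=\sum_{j\le K}\frac{Q_j(\epsilon-a_jz)}{p_j(\epsilon-a_jz)},\qquad
M=e^{\eta\sum_i|z_i|}\max_{j\le K}\frac{p_j(\epsilon-a_jz)}{\prod_iq(\epsilon_i)} .
\]
Then $\E\Xi\le K$. Replacing $a_\Delta$ by $a_j$ costs at most the factor $e^{\eta\sum_i|z_i|}$, so
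\[
\bar W\le\Xi M+\vartheta M'\le(1+\Xi)(M+\vartheta M').
\]
Consequently $\E\log W\le\log(1+K)+\E\log(M+\vartheta M')$. The joint law of $M$ and $M'$ does not depend on $\pi$, $u$ or $p$.

For each $j$, the variable $\log\{g_{a_j^2}(\epsilon_1-a_jz_1)/q(\epsilon_1)\}$ is integrable, with mean at most $-\Psi(a_j^2)+\eta\le-\Psi(w_1)+\eta$. The law of large numbers in $L^1$ gives
\[
\E\log M\le b\{-\Psi(w_1)+2\eta\}+o(b)\qquad(b\to\infty).
\]
Fix $b$ so large that $\log(1+K)$ and the $o(b)$ term total at most $b\eta/2$. As $\vartheta\to0$, $\E\log(M+\vartheta M')\to\E\log M$ by dominated convergence. Choose $\vartheta$ so that the difference is at most $b\eta/2$.
\end{proof}

Let $w_*=\Psi^{-1}(c)$. Choose $w_1\in(w_*,(1+\zeta)w_*)$, and then $\eta\in(0,1/4)$ with
\begin{equation}\label{eta}
(1-2\eta)\{\Psi(w_1)-3\eta\}>c+\eta,\qquad(\sqrt{w_1}+\eta)^2<(1+\zeta)w_* .
\end{equation}
Take $q$ from Lemma~\ref{ent}(a) with $w=0$, and let $\Lambda$ be the Lipschitz constant of $\log q$. Set aside two samples of size $n_1=\lfloor\eta n\rfloor$, one for localization and one for validation. Note that $k=o(n)$. All the statements below hold with probability tending to one, uniformly in $\beta^*\in\Theta$.

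\emph{Step 1: localization.} Choose $t_0$ with $\PP(|\epsilon|\le t_0)\ge0.9$. Let $\tilde b\in\Theta$ satisfy $|y_i-x_i\T\tilde b|\le t_0$ for at least $3n_1/4$ of the first $n_1$ observations. Such a vector exists, since $\beta^*$ qualifies. Then $|x_i\T(\tilde b-\beta^*)|\le2t_0$ for at least $n_1/2$ of these observations.

We claim that, for a constant $\kappa>0$, no $u\in\U_2$ has $|x_i\T u|\le\kappa$ for $n_1/2$ or more of them. By Gaussian concentration and a union bound, all design submatrices on unions of two members of $\F$ have operator norm at most $K_1\sqrt{n_1}$, for a constant $K_1$. Take a $\kappa/(2K_1)$-net of each corresponding sphere. The nets have at most $e^{2H+o(n)}$ points in total.

If $u$ violates the claim and $u'$ is its neighbor in the net, then $|x_i\T(u-u')|>\kappa$ for at most $n_1/4$ indices. Thus $|x_i\T u'|\le2\kappa$ for at least $n_1/4$ indices. For fixed $u'$ this has probability at most $2^{n_1}(2\kappa)^{n_1/4}$, and a small $\kappa$ proves the claim.

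It follows that $\|\tilde b-\beta^*\|\le R$ for the constant $R=\max(2t_0/\kappa,\sqrt{w_1})$. Let $\NN$ be an $\eta/\Lambda$-net of $\{\theta\in\Theta:\|\theta-\tilde b\|\le R\}$, with $\log|\NN|\le H+O(k)$. Condition on the localization sample, and choose $\theta^\circ\in\NN$ within $\eta/\Lambda$ of $\beta^*$.

\emph{Step 2: sequential weighting.} Take $b$ and $\vartheta$ from Lemma~\ref{half}. Divide the $n-2n_1$ middle observations into $T=\lfloor(n-2n_1)/b\rfloor$ blocks of size $b$. Let $\pi_t$ be the law on $\NN$ proportional to $\prod q(y_i-x_i\T\theta)$, where the product is over the blocks before block $t$. Let $W_t$ be the variable of Lemma~\ref{half} for block $t$, with $\Delta=\theta-\beta^*$ and $\theta\sim\pi_t$.

The product of the $W_t$ telescopes. Keeping only the term $\theta^\circ$ gives
\[
\sum_{t\le T}(-\log W_t)\le\log|\NN|+\Lambda\sum_i|x_i\T(\theta^\circ-\beta^*)|\le(c+\eta)n+o(n).
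\]
The conditional second moments of $\log W_t$ are bounded by a constant. Indeed,
\[
\log W_t\ge-\Lambda\sum_{i\in\text{block }t}\int|x_i\T\Delta|\,d\pi_t,
\]
while $(\log_+W_t)^2\le W_t$, whose conditional mean is at most $(\E e^{2R\Lambda|Z|})^b$. By Chebyshev's inequality, the sum of the conditional means of $-\log W_t$ is therefore also at most $(c+\eta)n+o(n)$. In view of \eqref{eta}, the hypothesis of Lemma~\ref{half} must fail for some $t$. For this $t$,
\begin{equation}\label{depth}
\pi_t\{\theta:u\T(\theta-\beta^*)<\sqrt{w_1}\}>\vartheta\qquad\text{for every unit vector }u .
\end{equation}

\emph{Step 3: a short list.} Let $\mathcal K$ be the compact convex set of means of the probability laws $\mu\le\pi_t/\vartheta$. Its distance from $\beta^*$ is less than $\sqrt{w_1}$. Otherwise some unit vector $u$ would satisfy $u\T(m-\beta^*)\ge\sqrt{w_1}$ for all $m\in\mathcal K$. Conditioning $\pi_t$ on the event in \eqref{depth} would then give a point of $\mathcal K$ that violates this inequality.

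So some $\mu\le\pi_t/\vartheta$ has its mean within $\sqrt{w_1}$ of $\beta^*$. We now use Maurey's sampling argument. Put $l=\lceil8R^2/\eta^2\rceil$. By Chebyshev's inequality, the average of $l$ independent draws from $\mu$ is within $\eta$ of the mean of $\mu$ with probability at least $1/2$. For draws from $\pi_t$, the same event has probability at least $\vartheta^l/2$, a positive constant.

For every $t\le T$, generate $n$ independent averages of $l$ draws from $\pi_t$. The resulting list has at most $n^2$ entries, and one of them is within $\sqrt{w_1}+\eta$ of $\beta^*$.

\emph{Step 4: validation.} Fix $\xi\ne0$ with $\E e^{\mathrm i\xi\epsilon}\ne0$. By Hoeffding's inequality, uniformly over the entries $m$ of the list,
\[
\Big|\frac1{n_1}\sum_{i\in\text{validation}}e^{\mathrm i\xi(y_i-x_i\T m)}\Big|
=|\E e^{\mathrm i\xi\epsilon}|\,e^{-\xi^2\|m-\beta^*\|^2/2}+o(1).
\]
Let $\hat\beta$ be the entry that maximizes the left side. Then $\|\hat\beta-\beta^*\|\le\sqrt{w_1}+\eta+o(1)$, and \eqref{eta} proves \eqref{up}.

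For normal errors, $\Psi(w)=\frac12\log(1+w/\sigma^2)$, which gives the last assertion of Theorem~\ref{thm3}. \qed

\end{document}
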